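# The Minimax Regret of Restless Bandits under a Many-Component Exogenous Markov Process Is a Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restless bandit model of Gafni, Yemini and Cohen, an exogenous global Markov chain governs the rewards, and a genie plays the best arm for the one-step forecast of that chain. Their regret bound is vacuous until the horizon exceeds the number of global states. We determine how much can be learned earlier, when the global chain consists of $m$ independent copies of a finite chain with maximal correlation $\rho$ and the rewards depend on its state arbitrarily. For $m^{k-1}+\log m\ll T\ll m^k$, the minimax regret per slot with $N$ arms has order $\min\{1,\rho^k\sqrt{\log N}\}$. As the rewards become noisier, it converges to a Gaussian noise-stability constant, which for two arms equals $\arcsin(\rho^k)/\pi$. The learning curve is therefore a staircase, with drops at the integer powers of $m$. The lower bound holds even if the global chain is known. The matching algorithm needs no transition probabilities, gaps or mixing times, and its analysis extends the Majority is Stablest theorem to every degree.

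## I. Introduction

In a restless multi-armed bandit, every arm keeps evolving whether or not it is played. Gafni, Yemini and Cohen [1] added a global Markov chain that determines which reward process of each arm is in force. The player must commit to an arm before the next global state is revealed. Their LEMP algorithm has logarithmic regret, and they asked for a lower bound in this model.

With $N$ arms and global state space $\mathcal S$, the bound in [1] is vacuous for $T\le N|\mathcal S|$. Indeed, LEMP does not exploit until it has sampled every arm in every global state. We ask how far this dependence on $|\mathcal S|$ can be reduced when the global state has many independent components.

### A. Applications

The spectrum access example in [1] has one primary user, modeled by a two-state chain. With $m$ independent primary users there are $2^m$ global states, and the quality of a channel may depend on the whole activity pattern. Recommendation under many independent trends has the same form. There, rewards such as purchases are rare, so their range is much larger than their mean. In both examples, the player may never see the same global state twice.

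### B. Performance Measure

We keep the genie of [1] and study the worst-case regret per slot at horizons polynomial in $m$, that is, polylogarithmic in $|\mathcal S|$. We assume no gap between arms and no structure in the reward table. The logarithmic guarantee of [1] concerns much longer horizons and depends on the gap.

### C. Main Results

1) *A lower bound:* For each $k\ge1$, every policy loses a constant amount per slot as long as $T=o(m^k)$. In particular, no worst-case regret bound of the form $\mathrm{poly}(m)\,T^{1-c}$ with $c>0$ is possible.

2) *A matching algorithm:* The same level is attained once $T\gg m^{k-1}+\log m$. The bounds agree up to a factor depending only on $\rho$. They agree exactly in the limit of noisy rewards, and in the limit of many arms.

3) *The learning time:* For sufficiently noisy rewards and a target $\epsilon$ between two steps, reaching regret $\epsilon$ per slot takes $\Theta(m^k)$ slots, and we identify $k$. The number of arms enters the exponent, which grows as $\log\log N/(2\log(1/\rho))$.

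### D. Related Work

Restless bandits without a global chain are studied in [2]–[4]. For general exogenous dynamics, Maran, Salaorni and Restelli [5] prove matching bounds in terms of the number of exogenous states. Bandits with a context revealed after the action appear in [6], [7]. Their bounds scale with the dimension of the reward model, which is exponential in $m$ for an arbitrary table.

In supervised learning, the low-degree algorithm [8] learns functions with geometrically decaying spectrum from $m^{O(\log(1/\epsilon))}$ samples. Bounded functions of exactly low degree need only $\Theta(\log m)$ samples [9], so counting coefficients does not give a lower bound. Biau [10] obtains minimax estimation rates over Fourier–Sobolev ellipsoids on the cube, and staircase learning curves are known for kernel methods [11]. These works use independent samples and do not determine the decision loss studied here.

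Our upper bound uses Borell's inequality [12]. Its case $k=1$, $N=2$ is essentially the Majority is Stablest theorem [13]. The decomposition of a polynomial into nearly Gaussian factors is due to De and Servedio [14]. It was applied to noise stability in [15] and developed for general independent inputs in [16]. Appendix B proves the version we need, using the Markov generator method of [17]. The new step is to separate the factors by degree and show that this separation gives the exact limit of learning.

## II. System Model and Problem Formulation

Let $Q$ be an irreducible transition matrix on a finite set $\Omega$, with stationary law $\nu$. Its *maximal correlation* $\rho$ is the norm of $Q$ on the mean-zero functions in $L^2(\nu)$. We assume $0<\rho<1$, but not reversibility. For a two-state chain, $\rho=|1-p_{01}-p_{10}|$.

The global chain $(s_t)$ has state space $\mathcal S=\Omega^m$, transition matrix $P=Q^{\otimes m}$ and stationary law $\pi=\nu^{\otimes m}$. We write $s(j)$ for coordinate $j$ of $s$.

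For each arm $i\in[N]$ and each $s\in\mathcal S$, there is a finite, irreducible, aperiodic reward chain $x_s^i(t)$. It takes values in $(0,B]$, where $B\ge1$, and has stationary mean $\mu_s^i\le1$. As in [1], different global states have disjoint reward alphabets. All chains are independent, start in stationarity, and are unaffected by the player.

In slot $t$, the player knows $s_{t-1}$ and its earlier observations. It chooses an arm $\phi(t)$, and then observes $s_t$ and $x_{s_t}^{\phi(t)}(t)$. The value of arm $i$ is the function $V^i=P\mu^i$, and the genie uses $i^*(s)\in\arg\max_iV_s^i$. The regret is

$$
R_\phi(T)=\mathbb E\sum_{t=1}^T\Big(x_{s_t}^{i^*(s_{t-1})}(t)-x_{s_t}^{\phi(t)}(t)\Big).
$$

This is the regret of [1] when best arms are unique. Define

$$
r^*_{m,B}(T)=\frac1T\inf_\phi\sup R_\phi(T),
$$

where the supremum is over reward chains and the policy may know $Q$.

We next define the heights of the steps. For a standard Gaussian vector $Z\in\mathbb R^D$, let $U_\theta h(z)=\mathbb E\,h(\theta z+\sqrt{1-\theta^2}Z)$. For measurable $f:\mathbb R^D\to[0,1]^N$, put

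$$
G_\theta(f)=\mathbb E\max_iU_\theta f_i(Z)-\max_i\mathbb E f_i(Z),
\qquad
\Lambda_N(\theta)=\sup_{D,f}G_\theta(f).
$$

Thus $\Lambda_N(\theta)$ is the largest benefit that a $\theta$-correlated Gaussian forecast can bring to a choice among $N$ arms. We write $\Phi$ for the standard normal distribution function.

## III. The Polynomial Threshold Experts (PTE) Algorithm

### A. Design principles of PTE

A function on $\Omega^m$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates. With $T\gg m^{k-1}$ observations, the player can search over polynomials of degree below $k$. It can also search over nonlinear functions of a bounded number of them, although such functions may have high degree. The analysis shows that the remaining part of the values behaves like a Gaussian forecast with correlation at most $\rho^k$.

### B. Description of the experts

A *test* is an indicator $\mathbf 1\{s(j)=\omega\}$, or an indicator $\mathbf 1\{u(s)\ge0\}$ with $\deg u\le k-1$. Let $\mathcal A_{k,n}$ be the set of rules $a:\mathcal S\to[N]$ that are functions of $n$ tests.

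The threshold tests have VC dimension $v=O(m^{k-1})$. By Haussler's bound [20], under any law they have an $\eta$-net, for the probability of disagreement, of size at most $e(v+1)(2e/\eta)^v$.

Choose a $1/(nm)$-net, in total variation, of the laws $\nu'$ on $\Omega$. Its size can be taken polynomial in $m$. For each such $\nu'$, take an $n^{-2}$-net of the threshold tests under $\nu'^{\otimes m}$. Add all coordinate tests, and let $\mathcal E$ consist of all functions of $n$ of the resulting tests. Then

$$
\log|\mathcal E|\le C(m^{k-1}+\log m),
\qquad
\min_{a'\in\mathcal E}\pi(a\ne a')\le\frac2n\quad\text{for all }a\in\mathcal A_{k,n},
\tag{1}
$$

where $C$ depends only on $|\Omega|,N,k,n$.

### C. Arm selection

PTE runs EXP4 [18] on $\mathcal E$, with expert $a$ recommending $a(s_{t-1})$ in slot $t$. It does not use $Q$. We make no claim of computational efficiency.

## IV. Regret Analysis

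**Theorem 1.** *Fix $Q$, $N\ge2$ and $k\ge1$. Let $T=T_m$ satisfy*

$$
T/m^k\to0,\qquad T/(m^{k-1}+\log m)\to\infty .
$$

*Let $\underline r(B)$ and $\overline r(B)$ be the lower and upper limits of $r^*_{m,B}(T)$ as $m\to\infty$.*

*(a) There is a universal $c>0$ such that, for every $B\ge1$,*

$$
c\sqrt{1-\rho^{2k}}\;\Lambda_N(\rho^k)\le\underline r(B)\le\overline r(B)\le\Lambda_N(\rho^k).
$$

*(b) As $B\to\infty$, both $\underline r(B)$ and $\overline r(B)$ tend to $\Lambda_N(\rho^k)$. For two arms this limit is*

$$
\frac1\pi\arcsin(\rho^k).
$$

*(c) Fix any $B\ge1$. If $N,k\to\infty$ with $\rho^k\sqrt{2\log N}\to\beta\in(0,\infty)$, then both $\underline r(B)$ and $\overline r(B)$ tend to $2\Phi(\beta/2)-1$.*

*All lower bounds require only $T=o(m^k)$.*

The limits depend on the component chain only through $\rho$. The parameter $B$ enters the lower bound because the global process has memory: recent rewards carry information about the current values even when the reward table has not been learned. Noisy rewards suppress this information.

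The upper bound has a finite-sample form.

**Theorem 2.** *There are numbers $\varepsilon_n\to0$, depending only on $Q,N,k$, such that PTE with parameters $k,n$ satisfies*

$$
R_\phi(T)\le\big(\Lambda_N(\rho^k)+\varepsilon_n\big)T+CB\sqrt{T(m^{k-1}+\log m)}
$$

*for all $m,T,B$ and all reward chains. Here $C$ depends only on $|\Omega|,N,k,n$.*

Let $T^*(\epsilon)$ be the least $T$ with $r^*_{m,B}(T)\le\epsilon$.

**Corollary 1.** *If $\Lambda_N(\rho^{k+1})<\epsilon<\Lambda_N(\rho^k)$, then $T^*(\epsilon)=\Theta(m^k)$ for every sufficiently large fixed $B$.*

*For any fixed $B\ge1$ and $\epsilon\in(0,1)$, the lower and upper limits of $\log T^*(\epsilon)/\log m$ as $m\to\infty$ both equal*

$$
\frac{\log\log N}{2\log(1/\rho)}+O(1)\qquad\text{as }N\to\infty .
$$

The proofs rest on three lemmas. The first turns any smooth Gaussian decision problem into a hard bandit instance.

**Lemma 1.** *Let $\delta>0$, and let $f:\mathbb R^D\to[\delta,1-\delta]^N$ be smooth with $|\nabla f_i|\le\ell$ for all $i$. Put $\theta=\rho^k$. If $T=o(m^k)$, then*

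$$
\liminf_{m\to\infty}r^*_{m,B}(T)\ge G_\theta(f)-\frac{\ell^2\,\theta}{\sqrt{B\delta(1-\delta)(1-\theta^2)}} .
\tag{2}
$$

The second shows that no reward table is harder than these Gaussian problems.

**Lemma 2.** *For every $\epsilon>0$ there is $n=n(\epsilon,Q,N,k)$ with the following property. For every $m$ and all $\mu^1,\dots,\mu^N:\Omega^m\to[0,1]$, some $a\in\mathcal A_{k,n}$ satisfies*

$$
\mathbb E_{s\sim\pi}\Big[\max_iV_s^i-V_s^{a(s)}\Big]\le\Lambda_N(\rho^k)+\epsilon .
$$

The third evaluates the constant.

**Lemma 3.** *Let $0<\theta<1$ and $N\ge2$, and put $M=\min\{1,\theta\sqrt{\log N}\}$.*

*(i) $\Lambda_2(\theta)=\arcsin(\theta)/\pi$.*

*(ii) $c_1M\le\Lambda_N(\theta)\le M$ for a universal $c_1\in(0,1]$.*

*(iii) If $N\to\infty$ and $\theta\sqrt{2\log N}\to\beta\in(0,\infty)$, then $\Lambda_N(\theta)\to2\Phi(\beta/2)-1$.*

Lemma 1 is proved in Appendix A, Lemma 2 in Appendices B and C, and Lemma 3 in Appendix D. Appendix E combines them.

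## V. Numerical Values

The table evaluates the two-arm limit in Theorem 1(b). Its first row uses the global chain of scenario S1 in [1] as the component chain.

| | $\log m\ll T\ll m$ | $m\ll T\ll m^2$ | $m^2\ll T\ll m^3$ |
|---|---|---|---|
| $\rho=0.35$ | 0.114 | 0.039 | 0.014 |
| $\rho=0.8$ | 0.295 | 0.221 | 0.171 |

For example, with $\rho=0.35$ and large $B$, regret $0.02$ per slot takes $\Theta(m^2)$ slots, although there are $2^m$ global states.

## VI. Conclusion

For a global process with independent components, the time needed to reach a fixed regret per slot is a power of $\log|\mathcal S|$, and Gaussian noise stability determines that power. Two quantitative questions remain. When both $B$ and $N$ are fixed, we determine the step heights only up to a constant factor. Also, Lemma 2 is proved by compactness and gives no explicit rate for $\varepsilon_n$.

## Appendix A: Proof of Lemma 1

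**Step 1: The instances.** Choose mean-zero, unit-norm functions $\psi,\tilde\psi\in L^2(\nu)$ with $Q\psi=\rho\tilde\psi$. Define

$$
\varphi(s)=\binom mk^{-1/2}\Big(\prod_{j\in I}\psi(s(j))\Big)_{I\subseteq[m],\,|I|=k},
$$

and define $\tilde\varphi$ in the same way from $\tilde\psi$. Write $\varphi_t=\varphi(s_t)$ and $\tilde\varphi_t=\tilde\varphi(s_t)$.

Draw a $D\times\binom mk$ matrix $\xi$ with independent standard Gaussian entries. Given $\xi$, the rewards of arm $i$ in state $s$ are independent copies of $Bb$, where $b$ is Bernoulli with parameter $f_i(\xi\varphi(s))/B$.

To make the alphabets positive and disjoint, replace $Bb$ by $(1-\eta)Bb+\eta c_s$, with $0<\eta<1/2$ and distinct $c_s\in(0,1)$. This preserves the available information and multiplies the regret by $1-\eta$. Since $\eta$ is arbitrary, it suffices to bound the regret of the unmodified instances, averaged over $\xi$.

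**Step 2: Inner products.** Let $y_1,\dots,y_m$ be bounded i.i.d. variables with mean $\lambda\in[-1,1]$, and let $Y=\binom mk^{-1}\sum_{|I|=k}\prod_{j\in I}y_j$. A fraction $O(m^{-h})$ of the pairs $(I,I')$ have $|I\cap I'|=h$. The product of the two corresponding terms has mean $(\mathbb Ey_1^2)^h\lambda^{2(k-h)}$. Hence

$$
\mathbb EY=\lambda^k,\qquad\operatorname{Var}Y=O(\lambda^2/m+m^{-k}).
$$

It follows that $|\varphi_t|^2\to1$, $|\tilde\varphi_{t-1}|^2\to1$ and $\langle\tilde\varphi_{t-1},\varphi_t\rangle\to\theta$ in probability. For $\langle\varphi_u,\varphi_t\rangle$ with $u<t$, we have $|\lambda|\le\rho^{t-u}$. So, uniformly in $t\le T$,

$$
\mathbb E\sum_{u<t}\langle\varphi_u,\varphi_t\rangle^2
\le\frac{\theta^2}{1-\theta^2}+O\Big(\frac1m+\frac T{m^k}\Big).
\tag{3}
$$

**Step 3: The genie.** In expectation, the genie earns at least as much as the rule $\arg\max_iU_\theta f_i(\xi\tilde\varphi_{t-1})$. Given the global path, the pair $(\xi\tilde\varphi_{t-1},\xi\varphi_t)$ is Gaussian. By Step 2 and $\theta<1$, its total variation distance from a $\theta$-correlated standard pair tends to zero in probability. The genie's expected reward per slot is therefore at least

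$$
\mathbb E\max_iU_\theta f_i(Z)-o(1).
\tag{4}
$$

**Step 4: The player.** Fix $t$ and condition on the whole global path. Let $p_i(\xi)=\Pr(\phi(t)=i\mid\xi)$. The player's expected reward is

$$
\sum_i\mathbb Ep_i(\xi)\;\mathbb Ef_i(\xi\varphi_t)+\sum_i\operatorname{Cov}\big(p_i(\xi),f_i(\xi\varphi_t)\big).
\tag{5}
$$

After averaging over the path, the first sum is at most $\max_i\mathbb Ef_i(Z)+o(1)$, because $|\varphi_t|\to1$.

For the second sum we use the Gaussian covariance identity [21]. If $F,F'$ are smooth with bounded gradients and $\xi'$ is an independent copy of $\xi$, then

$$
\operatorname{Cov}(F(\xi),F'(\xi))=\int_0^1\mathbb E\big\langle\nabla F(\xi),\nabla F'(\lambda\xi+\sqrt{1-\lambda^2}\,\xi')\big\rangle\,d\lambda .
$$

It applies because $p_i$ is a polynomial in the numbers $f_{i'}(\xi\varphi_u)$. The gradient of $f_i(\xi\varphi_t)$ in $\xi$ is $\nabla f_i\,\varphi_t^{\mathsf T}$. The second sum in (5) is thus at most

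$$
\ell\;\mathbb E\sum_i\big|\nabla p_i(\xi)\,\varphi_t\big|.
\tag{6}
$$

Let $b_u$ be the bit observed in slot $u$, and let $q_u=f_{\phi(u)}(\xi\varphi_u)/B$. Differentiating the probability of each history gives

$$
\nabla p_i(\xi)\,\varphi_t=\mathbb E\Big[\mathbf 1\{\phi(t)=i\}\sum_{u<t}W_u\;\Big|\;\xi\Big],
\qquad
W_u=\langle\varphi_u,\varphi_t\rangle\,\frac{b_u-q_u}{Bq_u(1-q_u)}\,\nabla f_{\phi(u)}(\xi\varphi_u).
$$

Given $\xi$, the $W_u$ are martingale differences. Moreover, $B^2q_u(1-q_u)\ge B\delta(1-\delta)$. Therefore

$$
\sum_i\big|\nabla p_i(\xi)\varphi_t\big|
\le\mathbb E\Big[\Big|\sum_{u<t}W_u\Big|\;\Big|\;\xi\Big]
\le\ell\left(\frac{\sum_{u<t}\langle\varphi_u,\varphi_t\rangle^2}{B\delta(1-\delta)}\right)^{1/2}.
$$

Substitute this into (6), and average over the path using (3) and Jensen's inequality. Subtracting (5) from (4) gives (2), since all error terms are uniform in $t$ and in the policy. ∎

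## Appendix B: Gaussian Structure of Bounded-Degree Functions

Let $e_0=1,e_1,\dots,e_q$ be an orthonormal basis of $L^2(\nu)$. An *index set* is a set $A\subseteq[m]\times[q]$ that uses each coordinate at most once. The monomials $\chi_A(s)=\prod_{(j,b)\in A}e_b(s(j))$ form an orthonormal basis of $L^2(\pi)$. A function $u=\sum_A\hat u(A)\chi_A$ is *homogeneous of degree $d$* if only sets of size $d$ occur. We use four facts.

- **(F1)** $P$ and its adjoint $P^*$ preserve the homogeneous functions of degree $d$, and have norm at most $\rho^d$ on them.
- **(F2)** For homogeneous $u,v$, let $u\diamond v$ be the part of $uv$ of degree $\deg u+\deg v$. It retains exactly the products of monomials on disjoint coordinates. Hence $P(u\diamond v)=Pu\diamond Pv$, and likewise for $P^*$.
- **(F3)** If $\deg u\le d$ and $2\le p<\infty$, then $\|u\|_p\le C_{p,d,\nu}\|u\|_2$, by hypercontractivity [22, Ch. 10].
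- **(F4)** Put $\partial_Au=\sum_{A'\supseteq A}\hat u(A')\chi_{A'\setminus A}$. For homogeneous $u$ of degree $d$, we have $\sum_A\|\partial_Au\|^2=2^d\|u\|^2$.

Fix a sequence of dimensions $m_n$. In this appendix and the next, limits in $n$ are taken along a fixed free ultrafilter, so every bounded real sequence converges.

Let $\mathcal H$ be the Hilbert ultraproduct of the spaces $L^2(\nu^{\otimes m_n})$. Its elements are norm-bounded sequences $u=(u_n)$, modulo null sequences, with $\langle u,v\rangle=\lim\mathbb Eu_nv_n$. Let $\mathcal H_d$ be the closed subspace of sequences that are homogeneous of degree $d$. We always use homogeneous representatives for its elements. By (F3), multiplication is well defined and continuous on elements of bounded degree.

A *coordinate* now means a sequence $(j_n)$, up to agreement along the ultrafilter. Let $\mathcal D_1$ be the closed span of the mean-zero functions of one coordinate. For $d\ge2$, let $\mathcal D_d$ be the closed span of the elements $u\diamond v$, where $u,v$ are homogeneous with positive degrees summing to $d$.

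Let $\mathcal G_d$ be the orthogonal complement of $\mathcal D_d$ in $\mathcal H_d$. Since $P\mathcal D_d\subseteq\mathcal D_d$, we have

$$
P^*\mathcal G_d\subseteq\mathcal G_d .
\tag{7}
$$

A *frame* $(J,g)$ consists of a finite set $J$ of coordinates and orthonormal elements $g_l\in\mathcal G_{d_l}$, $l=1,\dots,r$. Let $\mathcal R$ be the set of elements $\Psi(s(J),g)$, where $(J,g)$ is a frame and $\Psi:\Omega^J\times\mathbb R^r\to\mathbb R$ is polynomial in its real arguments. Two frames can be merged by orthonormalizing within each degree, so $\mathcal R$ is an algebra.

**Lemma 4.** *Every element of $\mathcal H_d$ is a limit of elements of $\mathcal R$ of degree at most $d$.*

*Proof.* We use induction on $d$. Constants, functions of one coordinate and elements of $\mathcal G_d$ belong to $\mathcal R$. It remains to treat $u\diamond v$, which equals $uv$ minus terms of degree below $d$. The induction hypothesis approximates $u$, $v$ and those terms without raising their degrees. Continuity of multiplication completes the proof. ∎

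Let $\gamma_r$ be the standard Gaussian law on $\mathbb R^r$, and let $H_\alpha$ be the products of monic Hermite polynomials.

**Lemma 5.** *For a frame $(J,g)$, the map $\Psi\mapsto\Psi(s(J),g)$ extends to an isometry*

$$
\iota:L^2(\nu^{\otimes J}\otimes\gamma_r)\to\mathcal H .
$$

*The same formula gives $\iota\Psi$ when $\Psi$ is bounded and almost everywhere continuous. For every index set $A$ on $J$,*

$$
\iota(\chi_AH_\alpha)=\chi_A\diamond g_1^{\diamond\alpha_1}\diamond\cdots\diamond g_r^{\diamond\alpha_r}.
\tag{8}
$$

*Proof.* **Step 1: Two estimates.** Every $h\in\mathcal G_d$ satisfies

$$
|\mathbb E[h_nuv]|\le o(1)\|u\|\|v\|,
\qquad
\max_{A\ne\emptyset}\|\partial_Ah_n\|=o(1).
\tag{9}
$$

The first estimate is uniform over homogeneous $u,v$ with positive degrees summing to $d$. To obtain it, take maximizing unit vectors for each $n$ and use $h\perp\mathcal D_d$.

For the second estimate, it suffices to consider singletons $A$, for which $\|\partial_Ah_n\|^2=\mathbb E[h_n\chi_A\partial_Ah_n]$. Apply the first estimate if $d\ge2$, and $h\perp\mathcal D_1$ if $d=1$.

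**Step 2: Products.** We claim that, for $h\in\mathcal G_d$ and $h'\in\mathcal G_{d'}$,

$$
hh'-\langle h,h'\rangle\in\mathcal H_{d+d'} .
\tag{10}
$$

Assume $d\ge d'$, and let $u\in\mathcal H_e$ with $0<e<d+d'$. Suppressing $n$, we must show that $\mathbb E[hh'u]\to0$.

Define $\tau(u_1,u_2,u_3)=\sum\hat u_1(A_1)\hat u_2(A_2)\hat u_3(A_3)$. The sum is over triples in which every element of the union lies in exactly two of the sets. This is the expectation of the product after the variables $e_b(s(j))$ are replaced by independent signs. By (F3), $|\tau(u_1,u_2,u_3)|\le C\prod_i\|u_i\|$ for bounded degrees.

Separating the coordinates used by all three monomials gives

$$
\mathbb E[hh'u]=\sum_{A_1,A_2,A_3}\mathbb E[\chi_{A_1}\chi_{A_2}\chi_{A_3}]\;\tau(\partial_{A_1}h,\partial_{A_2}h',\partial_{A_3}u).
$$

Here $A_1,A_2,A_3$ use the same set of at most $d$ coordinates. The coefficients are bounded, and each index set occurs in boundedly many triples. By the second estimate in (9), Cauchy–Schwarz and (F4), the nonempty triples contribute $o(1)$.

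The remaining term is $\tau(h,h',u)$. It vanishes unless $b=(d'+e-d)/2$ is a nonnegative integer. In that case, grouping by the intersection of the last two index sets gives

$$
\tau(h,h',u)=\sum_{|A|=b}\mathbb E[h\,\partial_Ah'\,\partial_Au].
$$

The last two factors have degrees $(d+d'-e)/2$ and $(d+e-d')/2$. These are positive and sum to $d$. The first estimate in (9), Cauchy–Schwarz and (F4) show that the sum is $o(1)$. This proves (10).

**Step 3: Hermite polynomials.** Let $\Delta_ju$ be the change in $u$ when coordinate $j$ is resampled, and let $\mathbb E'$ average over the new value. The operator $Lu=-\sum_j\mathbb E'\Delta_ju$ multiplies homogeneous functions by their degree.

For a polynomial $\Psi$ on $\mathbb R^r$, denote partial derivatives by subscripts. Taylor's formula gives, in $\mathcal H$,

$$
L\Psi(g)=\sum_ld_lg_l\Psi_l(g)-\sum_{l,l'}\Psi_{ll'}(g)\,\Gamma_{ll'},
\qquad
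\Gamma_{ll'}=\frac12\sum_j\mathbb E'[\Delta_jg_l\,\Delta_jg_{l'}].
\tag{11}
$$

Indeed, by Hölder's inequality and (F3), the terms of order at least three have total norm $O\big(\sum_{j,l}\|\Delta_jg_{l,n}\|^3\big)$. This tends to zero, because $\sum_j\|\Delta_jg_{l,n}\|^2$ is bounded and its largest term tends to zero by (9).

By (10), $L(g_lg_{l'})=(d_l+d_{l'})(g_lg_{l'}-\mathbf 1\{l=l'\})$. Comparing with (11) for $\Psi=z_lz_{l'}$ gives $\Gamma_{ll'}=d_l\mathbf 1\{l=l'\}$. The Hermite equation $zH_a'-H_a''=aH_a$ now yields

$$
LH_\alpha(g)=\Big(\sum_l\alpha_ld_l\Big)H_\alpha(g).
$$

Thus $H_\alpha(g)$ is homogeneous of degree $\sum_l\alpha_ld_l$.

**Step 4: The isometry.** By (9), deleting from each $g_{l,n}$ the monomials that use $J$ does not change $g_l$. After this deletion, $g_n$ does not depend on $s(J)$. Hence $\chi_AH_\alpha(g)$ is homogeneous of degree $|A|+\sum_l\alpha_ld_l$. It therefore equals its part of that degree, which is the right side of (8).

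For $\alpha\ne0$, Step 3 gives $\lim\mathbb EH_\alpha(g_n)=0$. So all moments of $g_n$ converge to those of $\gamma_r$, and $(s(J),g_n)$ converges in law to $\nu^{\otimes J}\otimes\gamma_r$. The map $\iota$ is isometric on polynomials and extends by density.

Finally, let $\Psi$ be bounded and almost everywhere continuous, and let $\Psi'$ be polynomial. Uniform integrability gives

$$
\lim\mathbb E\big[(\Psi-\Psi')^2(s(J),g_n)\big]=\|\Psi-\Psi'\|^2 .
$$

Letting $\Psi'\to\Psi$ proves the remaining assertion. ∎

## Appendix C: Proof of Lemma 2

Suppose the lemma fails for some $\epsilon$. For each $n$, choose $m_n$ and means $\mu_n^i$ for which every rule in $\mathcal A_{k,n}$ loses more than $\Lambda_N(\rho^k)+\epsilon$. These define elements $\mu^i$ and $V^i=P\mu^i$ of $\mathcal H$. Put $\delta=\epsilon/(N+2)$.

**Step 1: A finite-dimensional model.** By (F1), the part of $V^i$ above degree $d$ has norm at most $\rho^d$. Lemma 4 therefore gives a frame $(J,g)$ such that every $V^i$ lies within $\delta$ of the range of $\iota$.

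Rotate the $g_l$ within each degree so that the elements $P^*g_l$ are orthogonal. This leaves the range of $\iota$ unchanged. Put $\theta_l=\|P^*g_l\|\le\rho^{d_l}$. By (7), the elements $P^*g_l/\theta_l$ with $\theta_l>0$ form, together with $J$, a second frame. Denote its isometry by $\iota'$.

Define the Markov operator

$$
K=Q^{\otimes J}\otimes U_{\theta_1}\otimes\cdots\otimes U_{\theta_r}.
$$

Functions in the range of $K^*$ do not depend on the variables with $\theta_l=0$, so $\iota'K^*$ is defined. Apply (F2) to (8), and use $U_\theta H_a=\theta^aH_a$. This gives

$$
P^*\iota=\iota'K^*
$$

on the basis $\chi_AH_\alpha$, and hence everywhere. Taking adjoints,

$$
\iota^*V^i=KF_i,\qquad\text{where }F_i=(\iota')^*\mu^i .
$$

For bounded continuous $\Psi\ge0$, Lemma 5 gives $\langle F_i,\Psi\rangle=\langle\mu^i,\iota'\Psi\rangle\in[0,\mathbb E\Psi]$. Hence $0\le F_i\le1$ almost everywhere.

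Put $v_i=KF_i$. This function takes values in $[0,1]$, and it is continuous because every $\theta_l<1$. Since $\iota\iota^*$ is the projection onto the range of $\iota$, we have $\|V^i-\iota v_i\|\le\delta$. Therefore

$$
\lim\mathbb E\max_iV_n^i\le\mathbb E\max_iv_i+N\delta .
\tag{12}
$$

**Step 2: Separating the degrees.** Write the arguments of $v_i$ as $(w,z)$. Here $w$ contains the coordinates in $J$ and the Gaussian variables with $d_l<k$, and $z$ contains those with $d_l\ge k$.

For each variable in $z$, we have $\theta_l\le\rho^k$, so $U_{\theta_l}=U_{\rho^k}U_{\theta_l/\rho^k}$. Consequently, for every $w$, we can write $v_i(w,\cdot)=U_{\rho^k}f_{i,w}$ with $0\le f_{i,w}\le1$. Let $\bar v_i(w)=\mathbb E_zv_i(w,z)$. Applying the definition of $\Lambda_N$ for each $w$ gives

$$
\mathbb E\max_iv_i\le\Lambda_N(\rho^k)+\mathbb E\max_i\bar v_i(w).
\tag{13}
$$

**Step 3: The rule.** The functions $\bar v_i$ are bounded and continuous. Hence there is a rule $a(w)$, constant on the cells of a finite rectangular grid, such that

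$$
\mathbb E\,\bar v_{a(w)}(w)\ge\mathbb E\max_i\bar v_i(w)-\delta .
\tag{14}
$$

Set $a_n(s)=a\big(s(J),(g_{l,n}(s))_{d_l<k}\big)$. This is a function of boundedly many tests, so $a_n\in\mathcal A_{k,n}$ for large $n$. By Lemma 5, its expected value converges to

$$
\sum_i\big\langle\iota\mathbf 1\{a=i\},V^i\big\rangle
=\sum_i\big\langle\mathbf 1\{a=i\},v_i\big\rangle
=\mathbb E\,\bar v_{a(w)}(w).
$$

By (12)–(14), its limiting loss is at most $\Lambda_N(\rho^k)+(N+1)\delta<\Lambda_N(\rho^k)+\epsilon$. This is a contradiction. ∎

## Appendix D: Proof of Lemma 3

Let $X,Y$ be standard normal variables with correlation $\theta$. Borell's inequality [12], [22, Ch. 11] states that, for $h,h':\mathbb R^D\to[0,1]$ with $\mathbb Eh\le\Pr(X\ge x)$ and $\mathbb Eh'\le\Pr(Y\ge y)$,

$$
\mathbb E[h\,U_\theta h']\le\Pr(X\ge x,\,Y\ge y).
\tag{15}
$$

**Part (i).** Assume $\mathbb Ef_1\ge\mathbb Ef_2$, so that $h'=(1+f_2-f_1)/2$ has mean at most $1/2$. Let $h=\mathbf 1\{U_\theta h'>1/2\}$, and choose $x$ with $\mathbb Eh=\Pr(X\ge x)$. Then

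$$
G_\theta(f)=\mathbb E[h(2U_\theta h'-1)]\le\mathbb E[\mathbf 1\{X\ge x\}\operatorname{sign}Y].
$$

Since $\mathbb E[\operatorname{sign}Y\mid X]$ has the sign of $X$, the right side is largest at $x=0$. Its value there is $\arcsin(\theta)/\pi$. The indicators of two complementary half-lines at the origin attain this value.

**Part (ii).** Let $a(Z)=\arg\max_iU_\theta f_i(Z)$, and let $Z'$ be $\theta$-correlated with $Z$. The Gaussian logarithmic Sobolev inequality [23] implies that $U_\theta$ contracts relative entropy with respect to the Gaussian law by the factor $\theta^2$. Thus $I(a(Z);Z')\le\theta^2\log N$. Pinsker's inequality gives

$$
G_\theta(f)=\mathbb Ef_{a(Z)}(Z')-\max_i\mathbb Ef_i\le\theta\sqrt{\tfrac12\log N}.
$$

Together with $G_\theta\le1$, this proves the upper bound.

For the lower bound, take $D=N$ and $f_i(z)=\frac14+\frac12\Phi(\lambda z_i)$, with $0<\lambda\le1$. Smoothing by $U_\theta$ replaces $\lambda$ by $\lambda'=\lambda\theta/\sqrt{1+\lambda^2(1-\theta^2)}\ge\lambda\theta/\sqrt2$. By symmetry,

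$$
G_\theta(f)=\tfrac14\,\mathbb E\Big[\Phi(\lambda'\max_iZ_i)-\Phi(\lambda'\min_iZ_i)\Big]\ge c_1\lambda M .
\tag{16}
$$

The inequality holds because the event $\{\min_iZ_i\le0,\ \max_iZ_i\ge\sqrt{\log N}\}$ has probability bounded below, uniformly in $N\ge2$. Now take $\lambda=1$.

**Part (iii).** Put $x_N=\sqrt{2\log N}$. Choose $y$ with $\Pr(Y\ge y)=\max_i\mathbb Ef_i$. Apply (15) and split according to whether $X>x_N$. This gives

$$
\mathbb E[\mathbf 1\{a=i\}U_\theta f_i]\le\Pr(X>x_N)+\Pr(a=i)\Pr(Y\ge y\mid X=x_N).
$$

Summing over $i$,

$$
\Lambda_N(\theta)\le N\Pr(X>x_N)+d_{\mathrm{TV}}\big(\mathcal N(\theta x_N,1-\theta^2),\,\mathcal N(0,1)\big).
$$

The right side tends to $2\Phi(\beta/2)-1$.

Conversely, take $f_i(z)=h(z_i)$, where $h:\mathbb R\to[\delta,1-\delta]$ is fixed, smooth and increasing, with bounded derivative. Since $\theta\to0$ and $\theta\max_iZ_i\to\beta$ in probability,

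$$
G_\theta(f)\to\mathbb Eh(X+\beta)-\mathbb Eh(X).
\tag{17}
$$

As $h$ approaches $\mathbf 1\{z>\beta/2\}$, this limit approaches $2\Phi(\beta/2)-1$. ∎

## Appendix E: Combining the Lemmas

*Proof of Theorem 2.* For rewards in $[0,B]$, the expected regret of EXP4 against each expert is at most $B\sqrt{2TN\log|\mathcal E|}$ [19, Thm. 18.1]. This applies because the states and reward chains do not depend on the actions. By stationarity and independence, expert $a$ earns $T\,\mathbb E_\pi V_s^{a(s)}$ in expectation. Lemma 2 and (1) complete the proof. ∎

*Proof of Theorem 1.* Divide the bound of Theorem 2 by $T$, let $m\to\infty$, and then let $n\to\infty$. This gives $\overline r(B)\le\Lambda_N(\theta)$, where $\theta=\rho^k$.

For (a), use the functions from (16) in Lemma 1. They have $\delta=1/4$ and $\ell\le\lambda/5$. Since $\theta\le2M$, the subtracted term in (2) is at most $\lambda^2M/\sqrt{1-\theta^2}$. Choosing $\lambda=c_1\sqrt{1-\theta^2}/2$ gives

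$$
\underline r(B)\ge\tfrac14c_1^2\sqrt{1-\theta^2}\,M\ge\tfrac14c_1^2\sqrt{1-\theta^2}\,\Lambda_N(\theta).
$$

For (b), fix any $f$ and put $f^\delta=\delta+(1-2\delta)U_{1-\delta}f$. This function is smooth with bounded gradient, so Lemma 1 gives $\liminf_{B\to\infty}\underline r(B)\ge G_\theta(f^\delta)$. As $\delta\to0$, we have $f^\delta\to f$ in $L^1$, and $G_\theta$ is continuous in $L^1$. Take the supremum over $f$. The two-arm formula is Lemma 3(i).

For (c), the upper bound follows from Lemma 3(iii). For the lower bound, use the functions from (17) in Lemma 1. Their $\ell$ and $\delta$ are fixed while $\theta\to0$, so the subtracted term vanishes. ∎

*Proof of Corollary 1.* Theorem 2, with $k+1$ in place of $k$, gives $T^*(\epsilon)=O(m^k)$. Next choose $f$ so that the right side of (2) exceeds $\epsilon$ for all large $B$. Then $T^*(\epsilon)/m^k$ cannot tend to zero along any subsequence.

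For the second assertion, Theorem 2 and Lemma 3(ii) give $T^*(\epsilon)=O(m^k)$ whenever $\rho^k\sqrt{\log N}<\epsilon$. In the other direction, choose $\beta_0$ with $2\Phi(\beta_0/2)-1>\epsilon$. Let $k$ be the largest integer with $\rho^k\sqrt{2\log N}\ge\beta_0$. This quantity lies in $[\beta_0,\beta_0/\rho]$, so Theorem 1(c), applied along convergent subsequences, gives $T^*(\epsilon)=\Omega(m^k)$ for all large $N$. Both thresholds for $k$ are $\log\log N/(2\log(1/\rho))+O(1)$. ∎
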